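# The Exact Delay-Predictability Constant for Arbitrary Graphs and Priors

Claude

*Autonomous unpublished manuscript*

In the Goal Prediction game of Tsitsiklis and Xu, an agent walks through a graph to a secret goal while an adversary tries to name that goal in time. The known general bounds on the minimax prediction risk are a factor of four apart when the goal is uniform, and can be arbitrarily far apart otherwise. We determine the leading term of the risk for every prior on every strongly connected graph, directed or undirected, with arbitrary positive arc lengths.

With a travel budget $b$, the risk equals $\kappa/(2b)$ up to a relative error of order $(\bar d/b)^{2/3}$ and an additive error of the order of the largest prior probability. Here $\kappa$ is a covering parameter that does not depend on the budget, and $\bar d$ is the *mean* distance to the goal, which replaces the diameter. The exponent $2/3$ is optimal. We also show that the game has a value, and that on undirected graphs $\kappa$ can be approximated within a constant factor in polynomial time.

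Key words: privacy, goal prediction, minimum latency

## 1. Introduction

An agent whose movements are all observed can protect her destination only by visiting other places as well. Tsitsiklis and Xu (2018) showed that, for a uniformly distributed destination, the protection obtained is proportional to the time spent. They left open the cases of far-from-uniform priors, directed graphs and weighted graphs, as well as whether the game has a value. This paper treats these cases together and finds the constant of proportionality.

### 1.1. Preview of the Model

An agent starts at a vertex $x_1$ of a graph $G$ with $n$ vertices and must reach a goal $D$ drawn from a prior $\pi$. An adversary watches her and has one guess, which must be made no later than her arrival. Let $\mathcal Q(w)$ be the smallest probability of a correct guess that the agent can guarantee with expected delay at most $w$.

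Let $c^*=\max_v\pi_v$. For a connected undirected graph of diameter $d_G$, and an integer $w\le n$ with $w-d_G$ positive and even, Theorem 1 of Tsitsiklis and Xu (2018) states that

$$\max\Big\{\frac1{2w+1},\,c^*\Big\}\le \mathcal Q(w)\le\frac{2nc^*}{w-d_G}.\tag{1}$$

### 1.2. A Motivating Example

Join $M$ paths of length $R$ at $x_1$, and let $D$ be uniform over the far ends of $m$ of them. Each decoy costs a round trip of length $2R$, and on average the goal comes halfway through the decoys. One therefore expects a risk close to $R/w$ when $R\ll w\ll mR$, and Theorem 1 confirms this. The lower bound in (1) is then too small by an unbounded factor, and the upper bound is too large by a factor of about $2M/m$.

What matters is the travel needed per plausible goal, which we call the *spacing*. In general the spacing varies across the graph, and the agent can choose how to group goals into trips.

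### 1.3. Preview of Main Result

Cover the prior fractionally by round trips from $x_1$, draw two goals independently from this cover, and take the smaller of the spacings of their trips. Let $\kappa$ be the least possible expected value of this quantity. With $b=w-1$, we prove that

$$\mathcal Q(w)=\Big(1+O\big((\bar d/b)^{2/3}\big)\Big)\frac{\kappa}{2b}+O(c^*),\tag{2}$$

with absolute constants. We also prove that $\mathcal Q(w)=\Theta(c^*+\kappa/b)$ once $b$ exceeds $\bar d$ by any fixed factor. On an undirected graph, no strategy at all exists when $b<\bar d$.

### 1.4. Related Work

Besides (1), the closest results are those of Erturk and Xu (2020), who study a uniform goal with noisy transitions. They obtain the leading term $1/(2w)$ on complete graphs, on dense random graphs, and on a designed family of sparser graphs. Their estimates for these families are finer than (2), and we do not treat noise. To our knowledge, matching bounds were not known for general graphs or general priors.

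Our proofs borrow several ideas. Hiding the goal in a random window of a tour is due to Tsitsiklis and Xu (2018). Cutting tours at averaged positions goes back to Haimovich and Rinnooy Kan (1985), and ordering trips by spacing is the rule of Smith (1956). A related ordering by density appears in the analysis of random repairman instances by Blanchard et al. (2022).

Geometric scales are standard in minimum latency problems (Blum et al. 1994, Goemans and Kleinberg 1998), as are linear programs with one variable per route (Chakrabarty and Swamy 2010, Post and Swamy 2015). Those methods lose a constant factor. The main work here is to lose only a factor tending to one, in both directions, while keeping each vertex from being used too often as a decoy.

### 1.5. Organization

Section 2 defines the game and the constant $\kappa$. Section 3 states the main result, and Section 4 proves it. Section 5 shows that the error exponent is optimal, and Section 6 addresses computation. Section 7 concludes.

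## 2. The Goal Prediction Game

### 2.1. Strategies and the Prediction Risk

Let $G=(\mathcal V,\mathcal E)$ be a finite, strongly connected directed graph with positive arc lengths, and let $d(u,v)$ denote shortest-path distance. We call $G$ undirected if every arc has a reverse arc of the same length. Fix a start $x_1$ and a prior $\pi$ with $\pi_{x_1}<1$.

An agent strategy $\psi$ uses $D\sim\pi$ and private randomness to generate an infinite walk from $x_1$, possibly accompanied by public messages. Let $T_\psi$ be one plus the length traveled before the first visit to $D$. The *delay* is $\mathbb E(T_\psi)$, and $\Psi_w$ is the set of strategies with delay at most $w$. Undirected graphs with unit lengths give exactly the original game. A cost for visiting a state is modeled by giving that length to every arc entering it.

An adversary strategy $\chi$ observes the walk and messages as they unfold and makes at most one guess, using independent randomness. The *prediction risk* $q(\psi,\chi)$ is the probability that it guesses $D$ at or before the first visit to $D$. The minimax and maximin risks are

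$$\mathcal Q(w)=\inf_{\psi\in\Psi_w}\sup_\chi q(\psi,\chi),\qquad \overline{\mathcal Q}(w)=\sup_\chi\inf_{\psi\in\Psi_w}q(\psi,\chi).$$

Throughout, we write

$$b=w-1,\qquad \bar d=\max\{\mathbb E\,d(x_1,D),\ \mathbb E\,d(D,x_1)\},\qquad \rho(v)=d(x_1,v)+d(v,x_1).$$

Thus $\bar d$ is at most the diameter, and $\mathbb E\rho(D)\le2\bar d$.

### 2.2. Itineraries and the Spacing Constant

**Definition 1 (Itineraries).** An *itinerary* is a nonempty list $C$ of distinct vertices. It is traversed from $x_1$, in order, along shortest paths. Its *latency* $\mathrm{Lat}(C)$ is the sum, over its entries, of the distance traveled up to that entry. Its *length* $\ell(C)$ is the total distance traveled, including a final return to $x_1$. Its *spacing* is $s(C)=\ell(C)/|C|$.

By the triangle inequality, deleting entries increases neither the latency nor the length.

**Definition 2 (Covers).** Let $p\in\mathbb R_+^{\mathcal V}$. Nonnegative weights $\lambda=(\lambda_C)$ on itineraries form a *cover* of $p$ if $\sum_{C\ni v}\lambda_C=p_v$ for all $v$. They *dominate* $p$ if these sums are at least $p_v$. We write

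$$|p|=\sum_vp_v,\quad |\lambda|=\sum_C\lambda_C,\quad \ell(\lambda)=\sum_C\lambda_C\ell(C),\quad \mathrm{Lat}(\lambda)=\sum_C\lambda_C\mathrm{Lat}(C).$$

**Definition 3 (Spacing constant).** Let

$$K(\lambda)=\sum_{C,C'}\lambda_C|C|\,\lambda_{C'}|C'|\,\min\{s(C),s(C')\},$$

and let $\kappa(p)$ be the minimum of $K$ over the compact set of covers of $p$. The *spacing constant* of the game is $\kappa=\kappa(\pi)$.

The *layout* of a cover of $p$ partitions $(0,|p|]$ into intervals $J_C$ of lengths $\lambda_C|C|$, arranged in order of decreasing spacing. Setting $s(u)=s(C)$ for $u\in J_C$ gives a nonincreasing function, so

$$K(\lambda)=\iint\min\{s(u),s(u')\}\,du\,du'=2\int_0^{|p|}u\,s(u)\,du.\tag{3}$$

Equivalently, number the itineraries by increasing spacing, and let $L_j=\lambda_{C_j}\ell(C_j)$ and $m_j=\lambda_{C_j}|C_j|$. Then

$$K(\lambda)=\sum_jL_j\Big(m_j+2\sum_{i>j}m_i\Big).\tag{4}$$

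The following elementary facts are proved in Appendix A.1.

**Lemma 1.**

(a) *If $\lambda$ dominates $p$, then $p$ has a cover $\lambda'$ with $|\lambda'|\le|\lambda|$, $\ell(\lambda')\le\ell(\lambda)$ and $\mathrm{Lat}(\lambda')\le\mathrm{Lat}(\lambda)$.*

(b) *The function $p\mapsto\sqrt{\kappa(p)}$ is positively homogeneous and subadditive.*

(c) *If $p=\sum_{j\in\mathbb Z}p^j$ with $p^j\ge0$, and $\lambda^j$ dominates $p^j$ for each $j$, then*
$$\kappa(p)\le\sum_j\ell(\lambda^j)\Big(|p^j|+2\sum_{i>j}|p^i|\Big).$$

(d) *The value $\kappa(p)$ does not depend on $p_{x_1}$.*

## 3. Main Result: Characterization of Minimax Prediction Risk

**Theorem 1.** *Let $G$ be strongly connected with positive arc lengths, and let $\pi$ be any prior with $\pi_{x_1}<1$. Suppose that $b=w-1\ge\bar d$, and put $\varepsilon=(2\bar d/b)^{2/3}$. Then $\mathcal Q(w)=\overline{\mathcal Q}(w)$, and the following bounds hold.*

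(a) *For every such $b$,*
$$\mathcal Q(w)\ge\max\Big\{c^*,\ \frac{\kappa}{2b(1+\varepsilon)^2}\Big\}.$$

(b) *If $b>2\bar d$, then*
$$\mathcal Q(w)\le\frac{\kappa}{2b(1-\varepsilon)^2}+\frac{6c^*}{1-\varepsilon}.$$

(c) *If $b>\bar d$ and $\sigma=1-\bar d/b$, then*
$$\max\Big\{c^*,\frac{\kappa}{14b}\Big\}\le\mathcal Q(w)\le\frac1{\sigma^2}\Big(27c^*+\frac{2\kappa}b\Big).$$

In particular, $\mathcal Q(w)\sim\kappa/(2b)$ along any sequence of games with $\bar d\ll b\ll\kappa/c^*$. In the example of Section 1.2, every itinerary of possible goals has spacing $2R$, so $\kappa=2R$.

The next corollary, proved in Appendix A.2, specializes to the setting of (1).

**Corollary 1.** *Let $G$ be undirected with unit lengths and $n\ge3$. Then $\kappa\le2(n-1)c^*$ for every prior. For the uniform prior,*

$$1-\frac1n\le\kappa\le2\Big(1-\frac1n\Big)^2.$$

*The left inequality is an equality exactly when $G$ is Hamiltonian, and the right one is an equality for every tree. Hence, for the uniform prior and $\bar d\ll w\ll n$, we have $\mathcal Q(w)\sim1/(2w)$ on Hamiltonian graphs and $\mathcal Q(w)\sim1/w$ on trees.*

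The diameter therefore does not determine the leading constant, even for a uniform goal. A large wheel and a large star both have diameter two, yet their risks differ by a factor of two.

**Remark 1.** Theorem 1 does not supersede (1) numerically at every budget. The bound $1/(2w+1)$ can be slightly better than (a), and the upper bound in (1) can be better than ours when $w$ is comparable to $d_G$ or to $n$. However, that upper bound can be replaced throughout its range by the smaller quantity $(n-1)c^*/(w-d_G-\frac12)$; see Appendix A.3.

## 4. Proof of Theorem 1

### 4.1. Overview of the Proof

We first show that the value of the game is the least total weight of a cover of $\pi$ with latency at most $b$ (Section 4.2).

For the upper bounds, we start from a cover attaining $\kappa$ and split its layout into geometric cells. Each cell yields a stationary stream of goals that rarely repeats a vertex (Section 4.3). The agent visits one window from each stream, closely spaced cells first (Sections 4.4 and 4.5).

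For the lower bound, we reverse the process and cut the agent's itineraries into round trips at random geometric positions (Section 4.6).

In both directions, cells of relative width $\tau$ cause a relative error of order $\tau^2$, and the cuts cost order $\bar d/\tau$. Balancing the two gives the exponent $2/3$.

### 4.2. Itinerary-based Strategies

**Proposition 1.** *If $b\ge\mathbb E\,d(x_1,D)$, then*

$$\mathcal Q(w)=\overline{\mathcal Q}(w)=\min\{|\lambda|:\ \lambda\text{ covers }\pi,\ \mathrm{Lat}(\lambda)\le b\}.\tag{5}$$

*Proof.* The cover by singletons is feasible, so the linear program has an optimal solution $\lambda$.

Given $D=v$, the agent draws an itinerary $C\ni v$ with probability $\lambda_C/\pi_v$. She traverses it and then continues in a fixed way. Each pair $(C,v)$ with $v\in C$ has probability $\lambda_C$. Her delay is therefore at most $1+\mathrm{Lat}(\lambda)\le w$, and an adversary who is told $C$ succeeds with probability at most $\sum_C\lambda_C$. Thus $\mathcal Q(w)\le|\lambda|$.

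By linear programming duality, there are $\varphi\in\mathbb R^{\mathcal V}$ and $\mu\ge0$ with

$$\sum_v\pi_v\varphi_v-\mu b=|\lambda|,\qquad\sum_{v\in C}\varphi_v-\mu\,\mathrm{Lat}(C)\le1\quad\text{for all }C.$$

Along any walk from $x_1$, let $t_v$ be the length traveled before the first visit to $v$. Give that visit the *score* $(\varphi_v-\mu t_v)^+$. List the vertices of positive score in order of first visit. The latency of this itinerary is at most the sum of their $t_v$, so the dual constraint shows that all scores sum to at most one.

The adversary draws $\xi$ uniformly from $(0,1]$ and guesses the current vertex when the running total of scores first reaches $\xi$. Given the walk and $D$, this rule guesses $D$ at its first visit with probability $(\varphi_D-\mu t_D)^+$. Against any $\psi\in\Psi_w$, it therefore wins with probability at least

$$\mathbb E(\varphi_D-\mu t_D)\ge\sum_v\pi_v\varphi_v-\mu b=|\lambda|.$$

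Hence $|\lambda|\le\overline{\mathcal Q}(w)\le\mathcal Q(w)\le|\lambda|$. Q.E.D.

### 4.3. Constructing a Stream of Goals

Concatenating independently sampled itineraries gives each vertex the right frequency. However, rare long itineraries can force the short ones to arrive in bursts, which produces many repetitions. Random restarts prevent this.

**Proposition 2.** *Let $y$ cover $p$, let $h=|p|>0$ and $R=\sum_vp_v\rho(v)$, and fix $H>0$. There is a stationary sequence of vertices $Z_1,Z_2,\dots$ such that, for all $v$, $i\ge1$ and $r\ge0$:*

(a) $\mathbb P(Z_i=v)=p_v/h$;

(b) $\mathbb E\,d(Z_i,Z_{i+1})\le(\ell(y)+R/H)/h$;

(c) $\sum_{j=1}^r\mathbb P(Z_i=Z_{i+j}=v)\le(p_v/h)^2(r+H)$.

*Proof.* Let $\theta=1/(1+H)$ and $Y=\sum_Cy_C\big(1+\theta(|C|-1)\big)$. Consider a Markov chain on pairs $(C,j)$ with $y_C>0$ and $1\le j\le|C|$.

- From $(C,j)$ with $j<|C|$, the chain *advances* to $(C,j+1)$ with probability $1-\theta$, and otherwise *restarts*.
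- From $(C,|C|)$, it always restarts.
- A restart moves to $(C',1)$ with probability $y_{C'}/Y$, and to each $(C',j)$ with $j\ge2$ with probability $\theta y_{C'}/Y$.

Give each state $(C,j)$ probability $y_C/h$. A restart then has probability $Y/h$, so the inflow to $(C,1)$ is $y_C/h$. The inflow to $(C,j)$ with $j\ge2$ is $(1-\theta)y_C/h+\theta y_C/h=y_C/h$. This distribution is therefore stationary. Start the chain from it, and let $Z_i$ be the $j$th entry of $C$ when the state at time $i$ is $(C,j)$. This gives (a).

For (b), bound the distance at a restart by routing through $x_1$. For $C=(v_1,\dots,v_m)$, the total contribution to $\mathbb E\,d(Z_i,Z_{i+1})$ is at most $y_C/h$ times

$$\ell(C)+\theta\sum_{j<m}d(v_j,x_1)+\theta\sum_{j>1}d(x_1,v_j).$$

Summing over $C$ and using $\theta\le1/H$ proves (b).

For (c), call the stretch between two consecutive restarts a *run*. A run contains each vertex at most once. By induction on $j$, a run visits $(C,j)$ with probability $y_C/Y$. It thus contains $v$ with probability $p_v/Y$, and its mean number of entries is $h/Y$.

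Condition on $Z_i=v$. The current run does not return to $v$, and subsequent runs are independent and identically distributed. Let $J$ be the number of runs beginning at times $i+1,\dots,i+r$. Whether $J\ge a$ is decided before the $a$th new run is drawn. By Wald's identity, these $J$ runs contain in expectation $\mathbb E(J)p_v/Y$ copies of $v$ and $\mathbb E(J)h/Y$ entries.

Their number of entries is at most $r$ plus the number of consecutive advances after time $i+r$. The latter has mean at most $(1-\theta)/\theta=H$. Hence the expected number of copies of $v$ is at most $(p_v/h)(r+H)$, which proves (c). Q.E.D.

### 4.4. Constructing a Good Random List

We now allow lists with repeated entries, defining their latency as in Definition 1.

**Proposition 3.** *Fix $q>0$, $k>0$ and $\tau\in(0,1)$. There is an almost surely finite random list $\Lambda$, containing $\nu_v$ copies of $v$, such that*

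$$\mathbb E\,\nu_v=\frac{\pi_v}q,\qquad\mathbb E\,\nu_v(\nu_v-1)\le(1+2k)\Big(\frac{\pi_v}q\Big)^2,\tag{6}$$

$$q\,\mathbb E\,\mathrm{Lat}(\Lambda)\le\frac{\kappa}{2q(1-\tau^2)}+\Big(1+\frac1k\Big)\frac{\bar d}\tau.\tag{7}$$

*Proof.* **Construction.** Divide a cover attaining $\kappa$ by $q$, and take the layout of the resulting cover of $\pi/q$. By (3),

$$\int_0^{1/q}u\,s(u)\,du=\frac{\kappa}{2q^2}.$$

Partition $(0,1/q]$ into cells $I_j=\big((1-\tau)u_j,(1+\tau)u_j\big]$ for $j\ge1$, where $(1+\tau)u_1=1/q$ and $(1+\tau)u_{j+1}=(1-\tau)u_j$. Cell $j$ has midpoint $u_j$ and width $h_j=2\tau u_j$.

The weights $y^j_C=|J_C\cap I_j|/|C|$ cover a vector $p^j$, and

$$|p^j|=h_j,\qquad\sum_jp^j=\pi/q,\qquad\ell(y^j)=\int_{I_j}s(u)\,du.$$

Put $A_j=\sum_vp^j_v\,d(x_1,v)$ and $R_j=\sum_vp_v^j\,\rho(v)$.

Apply Proposition 2 to $y^j$ with $H=kh_j$. *Window $j$* consists of the first $N_j$ terms of this stream, where $N_j\in\{\lfloor h_j\rfloor,\lceil h_j\rceil\}$ has mean $h_j$. All streams and all $N_j$ are independent. Since $\mathrm{Var}(N_j)\le h_j$,

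$$\mathbb E\,N_j(N_j-1)\le h_j^2.\tag{8}$$

Let $\Lambda$ be window 1, followed by window 2, and so on. Its expected size is $1/q$, so it is almost surely finite.

**Repetitions.** Let $\nu_v^j$ count the copies of $v$ in window $j$. Its mean is $p_v^j$. By Proposition 2(c) and (8),

$$\mathbb E\,\nu^j_v(\nu^j_v-1)\le2\Big(\frac{p_v^j}{h_j}\Big)^2\,\mathbb E\sum_{i=1}^{N_j}(N_j-i+kh_j)\le(1+2k)(p_v^j)^2.$$

Different windows are independent, and (6) follows.

**Latency.** Routing through $x_1$ between windows can only increase the latency. Let $S_j$ be the number of entries after window $j$. It is independent of that window and has mean $(1-\tau)u_j$.

Each distance traveled is counted once for every entry not yet reached. A nonempty window $j$ therefore contributes

$$d(x_1,Z_1)(N_j+S_j)+d(Z_{N_j},x_1)S_j+\sum_{i=1}^{N_j-1}d(Z_i,Z_{i+1})(N_j-i+S_j),$$

and an empty window contributes nothing.

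By Proposition 2(a), the first two terms have total expectation at most

$$A_j+\frac{R_j}{h_j}(1-\tau)u_j=A_j+\frac{1-\tau}{2\tau}R_j.$$

By Proposition 2(b) and (8), the last term has expectation at most

$$\frac{\ell(y^j)+R_j/(kh_j)}{h_j}\Big(\frac{h_j^2}2+h_j(1-\tau)u_j\Big)=u_j\,\ell(y^j)+\frac{R_j}{2\tau k}.$$

Since $\sum_jA_j\le\bar d/q$ and $\sum_jR_j\le2\bar d/q$, we obtain

$$\mathbb E\,\mathrm{Lat}(\Lambda)\le\sum_ju_j\,\ell(y^j)+\Big(1+\frac1k\Big)\frac{\bar d}{\tau q}.\tag{9}$$

It remains to bound the sum. Let $g(u)=u_j$ on $I_j$. On each full cell, $g(u)$ and $u$ have the same integral. For $x\in I_j$, this gives

$$\int_0^xg(u)\,du=u_jx-\frac{(1-\tau^2)u_j^2}2\le\frac{x^2}{2(1-\tau^2)}=\frac1{1-\tau^2}\int_0^xu\,du.$$

The nonincreasing step function $s$ is a nonnegative combination of indicators of intervals $(0,x]$, up to endpoints. Hence

$$\sum_ju_j\,\ell(y^j)=\int g(u)s(u)\,du\le\frac{\kappa}{2q^2(1-\tau^2)}.$$

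Substituting into (9) proves (7). Q.E.D.

### 4.5. Completing the Proof of the Upper Bounds

Choose $k$ and $\tau$ so that $\eta:=(1+1/k)\bar d/(\tau b)<1$. Set

$$a=(1+2k)c^*,\qquad z=\frac{\kappa}{2b(1-\tau^2)},\qquad q=\frac{z+a}{1-\eta}.$$

Take $\Lambda$ from Proposition 3, and let $\Lambda'$ retain only the first copy of each vertex. By the Cauchy–Schwarz inequality and (6), for $\pi_v>0$,

$$\mathbb P(v\in\Lambda')\ge\frac{(\mathbb E\,\nu_v)^2}{\mathbb E\,\nu_v^2}\ge\frac{\pi_v}{q+a}.$$

The weights $\lambda_C=(q+a)\,\mathbb P(\Lambda'=C)$ therefore dominate $\pi$, and $|\lambda|\le q+a$. By (7),

$$\mathrm{Lat}(\lambda)\le\Big(1+\frac aq\Big)\,b\,\Big(\frac zq+\eta\Big)=b\Big(1+\frac aq\Big)\Big(1-\frac aq\Big)\le b.$$

Lemma 1(a) and Proposition 1 give $\mathcal Q(w)\le q+a$, that is,

$$\mathcal Q(w)\le\frac{\kappa}{2b(1-\tau^2)(1-\eta)}+(1+2k)\,\frac{2-\eta}{1-\eta}\,c^*.\tag{10}$$

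For part (b), take $k=1$ and $\tau=\sqrt\varepsilon$. Then $\eta=\varepsilon$, and (10) gives the claim.

For part (c), take $k=4/\sigma$ and $\tau=1-\sigma/4$. Then

$$1-\eta=\frac\sigma2\cdot\frac{1+\sigma/2}{1-\sigma/4},\qquad1-\tau^2=\frac\sigma2\Big(1-\frac\sigma8\Big).$$

It follows that $(1-\tau^2)(1-\eta)\ge\sigma^2/4$, that $1+2k\le9/\sigma$, and that $(2-\eta)/(1-\eta)\le3/\sigma$. Substitution into (10) gives the upper bound in (c).

### 4.6. Proof of the Lower Bound

Write $\mathbf 1_C$ for the indicator vector of the entries of $C$.

**Proposition 4.** *For every itinerary $C$ and every $\delta>0$,*

$$\frac{\kappa(\mathbf 1_C)}2\le\frac{\sinh\delta}\delta\,\mathrm{Lat}(C)+\frac{1+e^\delta}{2\delta}\sum_{v\in C}\rho(v).$$

*Proof.* Number the entries backward, as $C=(v_m,\dots,v_1)$. Put $a_m=d(x_1,v_m)$, and $a_j=d(v_{j+1},v_j)$ for $j<m$. Then $\mathrm{Lat}(C)=\sum_jja_j$. Associate $v_j$ with the interval $(j-1,j]$.

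Cut $(0,\infty)$ at the points $e^{\delta(i+\xi)}$, $i\in\mathbb Z$, where $\xi$ is uniform on $[0,1)$. Almost surely no cut is an integer. For each resulting cell $I$ that meets $(0,m]$, put $p^I_{v_j}=|I\cap(j-1,j]|$. Let $C_I$ be the sublist of $C$ on which $p^I$ is positive.

Unit weight on $C_I$ dominates $p^I$, and $\sum_Ip^I=\mathbf 1_C$. Applying Lemma 1(c) to the cells from right to left gives

$$\frac{\kappa(\mathbf 1_C)}2\le\sum_I\mathrm{mid}(I)\,\ell(C_I),\tag{11}$$

where $\mathrm{mid}(I)$ is the midpoint of $I$. The right side consists of two kinds of terms.

First, each $a_j$ appears once, multiplied by the midpoint of the cell containing $j$. The left endpoint of that cell is distributed as $je^{-\delta\xi}$. Its expected midpoint is therefore

$$j\cdot\frac{1-e^{-\delta}}\delta\cdot\frac{1+e^\delta}2=j\,\frac{\sinh\delta}\delta.$$

Second, a cut at $u\in(j-1,j)$ adds a return from $v_j$ in the cell above it, and a trip out to $v_j$ in the cell below it. Both midpoints are at most $u(1+e^\delta)/2$. The cuts have intensity $du/(\delta u)$, so the expected contribution of all cuts in $(j-1,j)$ is at most $\rho(v_j)(1+e^\delta)/(2\delta)$.

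Taking expectations in (11) completes the proof. Q.E.D.

Let $\lambda$ be optimal in (5). Then $\mathcal Q(w)=|\lambda|\ge c^*$. Since $\pi=\sum_C\lambda_C\mathbf 1_C$, Lemma 1(b) and the Cauchy–Schwarz inequality give

$$\kappa\le\Big(\sum_C\lambda_C\sqrt{\kappa(\mathbf 1_C)}\Big)^2\le|\lambda|\sum_C\lambda_C\,\kappa(\mathbf 1_C).$$

Put $\tau=\sqrt\varepsilon$, so that $\mathbb E\rho(D)\le2\bar d=\tau^3b$. Proposition 4 yields

$$\frac{\kappa}{2b\,\mathcal Q(w)}\le\frac{\sinh\delta}\delta+\frac{1+e^\delta}{2\delta}\,\tau^3.\tag{12}$$

If $\tau\le1$, take $\delta=\tau$. Using $\sinh\tau\le\tau(1+\tau^2/5)$ and $e^\tau\le2+\tau^2$, the right side of (12) is at most $1+1.7\varepsilon+\varepsilon^2/2\le(1+\varepsilon)^2$.

If $\tau>1$, take $\delta=1$. The right side is then at most $2+2\tau^3\le(1+\tau^2)^2$.

This proves (a). The lower bound in (c) follows because $\varepsilon\le2^{2/3}$, and hence $2(1+\varepsilon)^2<14$. The proof of Theorem 1 is complete. Q.E.D.

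## 5. Optimality of the Error Exponent

The relative error in (2) cannot be reduced in order, even by choosing a different constant in place of $\kappa$.

**Theorem 2.** *Let $B>0$, and let $f\ge0$ satisfy $f(\varepsilon)=o(\varepsilon)$ as $\varepsilon\to0$. There is a game on an undirected graph with unit lengths for which no number $\kappa'\ge0$ satisfies*

$$\Big|\mathcal Q(w)-\frac{\kappa'}{2b}\Big|\le f(\varepsilon)\frac{\kappa'}{2b}+Bc^*\qquad\text{for all }b\ge16\bar d.\tag{13}$$

*Proof.* Fix a large integer $m$ and form $m^3$ branches. Each branch contains goals $v_1,\dots,v_m$. Join $v_{j+1}$ to $v_j$ by a path of length $2m-j$, and join every goal to $x_1$ by a path of length $2m$. All these paths are internally disjoint. The prior is uniform over the goals, so $\bar d=2m$ and $c^*=m^{-4}$.

**A good strategy at one budget.** Give weight $c^*$ to the itinerary $(v_m,\dots,v_1)$ in each branch. This cover has total weight $1/m$ and latency at most

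$$2m+\frac1m\sum_{j=1}^{m-1}j(2m-j)\le\frac{2m^2}3+2m=:b_0.$$

By Proposition 1,

$$b_0\,\mathcal Q(1+b_0)\le\frac{2m}3+2.\tag{14}$$

**A lower bound on $\kappa$.** Take the layout of an optimal cover. Let $U$ be uniform on $(0,1]$, let $C$ be the itinerary at $U$, and choose an entry of $C$ uniformly. This entry has law $\pi$. If it is $v_j$, set $X=j/m$. Then $X$ is uniform on $\{1/m,\dots,1\}$, and $\kappa/2=\mathbb E[Us(C)]$ by (3).

Split the round trip of $C$ at its visits to $x_1$. This divides the entries into groups, each within one branch. Consider a group of $r$ entries. Its excursion travels at least $2m$ out and $2m$ back. It also traverses the path from $v_{j+1}$ to $v_j$ for every entry $v_j$ of the group except possibly the one of largest index. Its length is thus at least

$$2m+\sum_{v_j\text{ in the group}}(2m-j).$$

Letting $r$ now denote the size of the chosen entry's group, we obtain

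$$\frac\kappa2\ge m\,\mathbb E[U(2-X)]+2m\,\mathbb E[U/r].$$

Since $\mathbb EU^2=1/3$ and $\mathbb EX^2\le1/3+1/m$,

$$\mathbb E[U(2-X)]\ge\frac23-\frac1{2m}+\frac12\,\mathbb E(U-X)^2.$$

Given $U$ and the group, $X$ is uniform on $r$ distinct multiples of $1/m$. Its conditional variance is therefore at least $(r^2-1)/(12m^2)$. Hence

$$\frac\kappa2\ge\frac{2m}3-1+\mathbb E\Big[\frac{r^2}{24m}+\frac{2mU}r\Big]\ge\frac{2m}3-1+\frac{m^{1/3}}{48}.\tag{15}$$

For the last step, the expression in brackets is at least $Um^{1/3}/24$, as one sees by separating the cases $r\ge m^{2/3}$ and $r<m^{2/3}$.

**Comparing two budgets.** Suppose that (13) holds for arbitrarily large $m$. At $b_0$ we have $\varepsilon=\Theta(m^{-2/3})$, so (14) forces $\kappa'/2\le2m/3+o(m^{1/3})$.

At $b_1=m^3$ we have $\varepsilon=\Theta(m^{-4/3})$ and $b_1c^*=1/m$. Thus (13) gives

$$b_1\mathcal Q(1+b_1)\le\frac{2m}3+o(m^{1/3}).$$

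But Theorem 1(a) and (15) give $b_1\mathcal Q(1+b_1)\ge2m/3+m^{1/3}/48-O(1)$, a contradiction. Q.E.D.

## 6. Computing the Spacing Constant

By Corollary 1, computing $\kappa$ exactly is NP-hard. On undirected graphs, a flow relaxation determines it within a constant factor.

A *circulation* $x$ assigns nonnegative values to arcs, with equal inflow and outflow at each vertex. Its length is the sum of these values weighted by the arc lengths. Let $f_x(v)$ be the maximum flow from $x_1$ to $v$ with capacities $x$, and define

$$F(L)=\min_{x\text{ of length at most }L}\ \sum_{v\ne x_1}\big(\pi_v-f_x(v)\big)^+,\qquad\kappa_0=2\int_0^\infty F(L)\,dL.$$

**Theorem 3.** *If $G$ is undirected, then $\kappa_0\le\kappa\le3.6\,\kappa_0$. For rational data, $\kappa_0$ can be approximated to any fixed relative accuracy in polynomial time.*

The proof, in Appendix A.4, adapts the concatenation argument of Goemans and Kleinberg (1998) and the use of arborescence packing by Post and Swamy (2015). Together with Theorem 1(c), it gives a polynomial-time constant-factor estimate of $\mathcal Q(w)$ for every undirected graph and every prior, whenever $b/\bar d$ is bounded away from one.

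## 7. Conclusions and Model Variations

The inverse relation between delay and predictability holds for every prior and every strongly connected weighted graph. Its constant is $\kappa/2$, and it takes effect at the scale of the mean distance to the goal. Three questions remain.

*The crossover.* When $b$ is comparable to $\kappa/c^*$, Theorem 1 determines the risk only within a constant factor. Some additive term of order $c^*$ is necessary in part (b), because $\mathcal Q(w)\ge c^*$, but we have not optimized its coefficient.

*Computation on directed graphs.* Theorem 1 does not use symmetry, whereas Theorem 3 does. We do not know whether $\kappa$ has a polynomial-time constant-factor approximation on directed graphs.

*Multiple predictions.* An agent who can react to failed guesses is not described by a single itinerary, so Proposition 1 does not extend directly to that game.

## Appendix A: Proofs

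### A.1. Proof of Lemma 1

(a) In each itinerary of positive weight, retain each entry $v$ independently with probability $p_v/\sum_{C\ni v}\lambda_C$. Distribute the itinerary's weight over the resulting sublists according to their probabilities, and discard the empty list. The result covers $p$, and deletion increases none of the three quantities.

(b) We have

$$K(\lambda)=\int_0^\infty\Big(\sum_{C:\,s(C)>t}\lambda_C|C|\Big)^2dt.$$

Thus $\sqrt{K(\lambda)}$ is the $L^2$ norm of a linear function of $\lambda$. Covers can be scaled and added, so the claim follows from Minkowski's inequality.

(c) By (a), assume that $\lambda^j$ covers $p^j$. Then $\sum_j\lambda^j$ covers $p$. Expand $K(\sum_j\lambda^j)$ over pairs of indices. Bound each minimum by the spacing of the itinerary with the smaller index, taking the first itinerary when the indices agree. Since $|C|s(C)=\ell(C)$, the pair $(j,j)$ contributes at most $\ell(\lambda^j)|p^j|$. For $i>j$, each of $(j,i)$ and $(i,j)$ contributes at most $\ell(\lambda^j)|p^i|$.

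(d) Let $p'$ be $p$ with its $x_1$ coordinate set to zero. Adding weight on the itinerary $(x_1)$, which has spacing zero, does not change $K$. Hence $\kappa(p)\le\kappa(p')$. Conversely, number an optimal cover of $p$ as in (4), and apply (c) with $p^j=\lambda_{C_j}\mathbf 1_{C_j\setminus\{x_1\}}$. This gives $\kappa(p')\le\kappa(p)$. Q.E.D.

### A.2. Proof of Corollary 1

Depth-first traversal of a spanning tree gives an itinerary through all vertices with length at most $2(n-1)$. Weight $c^*$ on it dominates $\pi$, so Lemma 1(c) gives $\kappa\le2(n-1)c^*$.

For the uniform prior, remove the mass at $x_1$ using Lemma 1(d), leaving total mass $1-1/n$. An itinerary with $m$ entries, none equal to $x_1$, has length at least $m+1$. Its spacing is thus at least $n/(n-1)$, with equality exactly when it traces a Hamiltonian cycle. Hence $\kappa\ge1-1/n$, with equality exactly when such a cycle exists.

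The depth-first itinerary without $x_1$ has spacing at most $2$, so $\kappa\le2(1-1/n)^2$. On a tree, a closed walk from $x_1$ visiting $m$ other vertices traverses at least $m$ edges twice. Every spacing is then at least $2$, and equality holds. The asymptotic statements follow from Theorem 1. Q.E.D.

### A.3. Proof of the Bound in Remark 1

We use the segment strategy of Tsitsiklis and Xu (2018), but bound its mean arrival time instead of its maximum. View a depth-first traversal as a cyclic sequence of $2(n-1)$ positions, and mark one position for each vertex. Let $r=2(w-d_G)-1$, which is less than $2(n-1)$.

The agent chooses uniformly among the $r$ windows of $r$ consecutive positions that contain the mark of $D$. She travels to the start of that window and traverses it. Her delay is at most $1+d_G+(r-1)/2=w$.

Each pair consisting of a window and a goal has probability at most $c^*/r$, and there are $2(n-1)$ windows. Even an adversary who is told the window succeeds with probability at most $2(n-1)c^*/r$. Q.E.D.

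### A.4. Proof of Theorem 3

**Lower bound.** Number an optimal cover as in (4), and fix $j$ and $\beta\in[0,1]$. Take the round trips of $C_1,\dots,C_{j-1}$ with their weights, and that of $C_j$ with a fraction $\beta$ of its weight. They form a circulation of length $L=L_1+\dots+L_{j-1}+\beta L_j$. Each round trip contains a path from $x_1$ to each of its entries, so

$$F(L)\le(1-\beta)m_j+\sum_{i>j}m_i.$$

Integrating and using (4) gives $\kappa_0\le\kappa$.

**Upper bound.** We use a theorem of Bang-Jensen et al. (1995), in the form stated in Section 3 of Post and Swamy (2015):

*Suppose that every nonroot vertex of a directed multigraph has in-degree at least its out-degree. For every integer $k$, there are $k$ arc-disjoint out-arborescences from the root, not necessarily spanning, such that each nonroot vertex $v$ belongs to at least $\min\{k,k_v\}$ of them. Here $k_v$ is the maximum number of arc-disjoint paths from the root to $v$.*

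Apply this, with $k$ large, to an integer multiple of a rational circulation $x$ of length at most $L$. List the nonroot vertices of each arborescence in depth-first order. Since $G$ is undirected, rescaling gives weights $\lambda$ with

$$\ell(\lambda)\le2L,\qquad\sum_{C\ni v}\lambda_C\ge f_x(v)\quad\text{for }v\ne x_1.$$

Rational approximation and compactness extend this conclusion to every circulation.

Let $\gamma=3.6$, let $\xi$ be uniform on $[0,1)$, and let $x^j$ attain $F(\gamma^{j+\xi})$ for $j\in\mathbb Z$. For $v\ne x_1$, put

$$g^j_v=\min\Big\{\pi_v,\ \sup_{i\le j}f_{x^i}(v)\Big\},\qquad p_v^j=g_v^j-g_v^{j-1}.$$

Then $\sum_jp^j_v=\pi_v$, $p_v^j\le f_{x^j}(v)$, and $\sum_{i>j}|p^i|\le F(\gamma^{j+\xi})$. By Lemma 1(c) and (d),

$$\kappa\le\sum_j2\gamma^{j+\xi}\big(F(\gamma^{j-1+\xi})+F(\gamma^{j+\xi})\big)=2(1+\gamma)\sum_j\gamma^{j+\xi}F(\gamma^{j+\xi}).$$

Averaging over $\xi$ gives $\kappa\le\frac{1+\gamma}{\ln\gamma}\,\kappa_0\le3.6\,\kappa_0$.

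**Computation.** Each $F(L)$ is the value of a linear program of polynomial size, with one flow for each vertex. The function $F$ is nonincreasing, and the cover by singletons shows that it vanishes for $L\ge2\bar d$.

Let $\ell_0$ be the smallest arc length. Since $f_x(v)$ is at most the inflow at $v$, we have $F(L)\ge F(0)-L/\ell_0$, where $F(0)=1-\pi_{x_1}$. Evaluate $F$ on a geometric grid of ratio $1+\zeta$ from $\zeta\ell_0F(0)$ to $2\bar d$. The resulting upper and lower Riemann sums agree within a factor $1+O(\zeta)$. The number of grid points is polynomial in the input size and $1/\zeta$. Q.E.D.
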